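# Expert-Level Privacy at Trajectory-Level Cost in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In offline reinforcement learning (RL), each behaviour policy (expert) contributes many trajectories. Hiding a log of $N$ trajectories takes $\sqrt N$ times more noise than hiding one. The expert-level guarantee of Sharma et al. (2025), however, hides the *policy* that generated the log. We ask how much noise gradient training needs under this guarantee, and show that the $\sqrt N$ penalty can disappear. Our algorithm tests inner products among each expert's own gradients. It is private for all policies and environments, even when the same logs are reused adaptively. For $d$-dimensional Bellman regression and Gaussian mean estimation, it attains the trajectory-level error for every $N$ with about $\sqrt d/\varepsilon^2$ experts. For mean estimation we prove this threshold optimal up to logarithms, whereas hiding the logs requires about $d/\varepsilon^2$ experts.

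## 1 INTRODUCTION

Offline RL datasets are often pooled from many behaviour policies, each of which may be proprietary. Sharma et al. (2025) introduced expert-level differential privacy (DP) for this setting. Their method publishes trajectory prefixes on which many experts agree, and runs DP-SGD on the remaining data.

These two stages protect different things. The analysis of the first takes the set of policies as the database and averages over the roll-outs. We call this *policy-level* privacy. The second protects every possible log, which we call *log-level* privacy. The pipeline as a whole can have only the first, weaker guarantee, because a verbatim continuous state identifies the log it came from. This raises a question: **how much noise does gradient training need when only the policy must be hidden?**

**Contributions:** Suppose $m$ experts log $N$ trajectories each, and let $n=mN$.

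- We give a filter that makes any full-batch noisy gradient method policy-level private (Theorem 5.4). It needs no discrete actions, minimum action probability or queries to the experts.
- Let gradients have norm about $G$, size about $\lambda$ in each direction, and per-expert mean at most $\rho$. The noise added to their sum scales as $G+\sqrt{N\lambda G}+N\rho$ (Theorem 6.2). Optimal log-level methods need at least $G\sqrt N$, and trajectory-level methods need $G$. For isotropic gradients, $\lambda\approx G/\sqrt d$.
- In well-specified Bellman regression the term $N\rho$ can be eliminated, even when the experts follow different policies (Theorem 6.4).
- We prove a matching lower bound for mean estimation, valid even with queries to the experts (Theorem 6.5).

| Privacy notion | Minimax error | Experts needed to match row 1 for all $N$ |
|---|---|---|
| Trajectory-level (Kamath et al., 2019) | $\sqrt{\frac dn}+\frac d{n\varepsilon}$ | n/a |
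| Log-level (Levy et al., 2021; Agarwal et al., 2024) | $\sqrt{\frac dn}+\frac{d\sqrt N}{n\varepsilon}$ | $d/\varepsilon^2$ |
| **Policy-level (this paper)** | $\sqrt{\frac dn}+\frac d{n\varepsilon}+\frac{d^{3/4}\sqrt N}{n\varepsilon}$ | $\sqrt d/\varepsilon^2$ |

*Table 1: Gaussian mean estimation, up to logarithms. Our upper bound assumes that $m$ exceeds $\sqrt d/\varepsilon$ and $n$ exceeds $d/\varepsilon$ by logarithmic factors. Our lower bound needs neither condition.*

**Our Algorithm:** Let $S$ be the sum of one expert's gradients. An observer who knows the log can correlate the output with $S$, and sees a signal of size $|S|^2$. An observer who knows only the policy is, in effect, limited to an independent copy $S'$, and sees $\langle S,S'\rangle$. For centred isotropic gradients these quantities are about $Nd$ and $N\sqrt d$. Our filter certifies from a single log that the second is small. An expert who fails the filter is silently retired for the rest of training.

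**Note on the Observer:** The observer may know the environment, every candidate policy and the logs of all other experts. The improved guarantee does not cover an observer who already holds the protected expert's trajectories. By the second row of Table 1, no method with our accuracy could.

## 2 RELATED WORK

**Comparison to Private Offline RL and User-Level DP:** Qiao & Wang (2023) study trajectory-level privacy. The DP-SGD stage of Sharma et al. (2025) uses at most one transition per expert in a batch, so its noise does not improve with $N$. Log-level privacy is user-level DP, for which concentration within each user gives optimal rates (Levy et al., 2021; Ghazi et al., 2023; Agarwal et al., 2024; Lowy, 2026). We go below the user-level lower bounds by working under the guarantee that Sharma et al. analyse.

**Background on Distributional Privacy:** Protecting a data-generating distribution is the aim of profile-based privacy (Geumlek & Chaudhuri, 2019) and distribution privacy (Kawamoto & Murakami, 2018). Both are close to Pufferfish privacy (Kifer & Machanavajjhala, 2014). Such guarantees generally fail to compose when a sample is reused (Geumlek & Chaudhuri, 2019; Bai et al., 2026). Pierquin et al. (2024) treat iterative algorithms under a contraction assumption. Our privacy theorem allows arbitrary unknown distributions and arbitrary adaptive updates.

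**Relationship with Known Techniques:** Expanding moments of a Gaussian mixture over independent copies is classical (Ingster & Suslina, 2003), and appears in privacy accounting (Mironov et al., 2019). Pairwise inner products are a standard high-dimensional mean test (Chen & Qin, 2010). Canonne et al. (2023) use them to separate oblivious from adaptive contamination in robust testing, a separation similar in spirit to ours. Feldman & Zrnic (2021) permanently drop individuals who exhaust a privacy budget.

We also use Vapnik–Chervonenkis symmetrisation, the posterior view of adaptivity (Jung et al., 2020), shrinking radii (Biswas et al., 2020) and the score attack (Cai et al., 2021).

## 3 PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. The symbols $c,c_0,c_1$ denote sufficiently large absolute constants, and $\lesssim$ hides such a constant. All maps are assumed measurable.

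### 3.1 Offline RL

A policy $\pi$ acting in a Markov decision process (MDP) induces a law $P_\pi$ on trajectories. Its log $D^\pi$ consists of $N$ independent draws from $P_\pi$. For a multiset $\Pi$ of experts, $D^\Pi$ is the collection of their independent logs, grouped by expert. States, actions and horizons are arbitrary, and the learner does not know the MDP.

### 3.2 Differential Privacy

Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/2$. Two laws $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for every event $E$.

**Definition 3.1 (Policy-level privacy).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP at the policy level if, in every MDP, the laws of $\mathcal A(D^\Pi)$ and $\mathcal A(D^{\Pi'})$ are $(\varepsilon,\delta)$-close whenever $\Pi'$ is obtained by adding one expert to $\Pi$. These laws include the randomness of the logs.

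This is the sense of privacy in Theorem 5.3 of Sharma et al. (2025). Log-level and trajectory-level privacy instead compare *fixed* datasets that differ in one log or one trajectory.

### 3.3 Problem Setup

A learner runs for $T$ rounds. In round $t$ it uses the earlier answers to choose a query $g_t$, which maps trajectories to $\mathbb R^d$. A gradient method with loss $\mathcal L$ would ask
$$g_t(\tau)=\big(\nabla\mathcal L(w_t;\tau)-\mu_t\big)/C_t,$$
where the iterate $w_t$, centre $\mu_t$ and scale $C_t$ depend on earlier answers.

**Goal.** We want to report $\sum_{\tau\in D^\Pi}g_t(\tau)$ accurately in every round while keeping the whole transcript private. Assumptions on the gradients may be used for accuracy, but not for privacy.

## 4 ALGORITHM

> **Algorithm 1** GramTest$(v_1,\dots,v_N)$
>
> 1. $U\gets\sum_{j\ne k}\langle v_j,v_k\rangle$ and $V\gets\big(\sum_{j\ne k}\langle v_j,v_k\rangle^2\big)^{1/2}$.
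> 2. Pass if $\max_j|v_j|\le1$, $|U|\le1$ and $V\le1$. Otherwise fail.

> **Algorithm 2** Filtered noisy gradients, with noise level $\sigma$
>
> 1. Mark every expert active.
> 2. For $t=1,\dots,T$:
>    1. Receive the query $g_t$.
>    2. For each active $\pi$, run GramTest on $(g_t(\tau))_{\tau\in D^\pi}$. If it fails, retire $\pi$ permanently.
>    3. Release $y_t=\sum_{\pi\text{ active}}\sum_{\tau\in D^\pi}g_t(\tau)+\sigma\xi_t$, with a fresh $\xi_t\sim\mathcal N(0,I_d)$.

Only $y_1,\dots,y_T$ are released. The test costs $O(N^2d)$ operations per expert and round.

An expert's *contribution* $S_t$ is its inner sum in step 2.3, or zero once it has retired. A contribution can have norm $\sqrt N$, for example when the vectors are orthonormal. A sensitivity argument would therefore require $\sigma$ to grow as $\sqrt N$. We show that $\sigma$ need not depend on $N$.

## 5 PRIVACY ANALYSIS

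Fix a policy $\pi$, the logs of all other experts, and the learner's coins. Let $P$ and $Q$ be the laws of the transcript with and without $\pi$, and let $L=dP/dQ$. The analysis rests on two lemmas, proved in Appendix A.

**Lemma 5.1.** *Let $v_1,\dots,v_N,v'_1,\dots,v'_N$ be exchangeable random vectors, and let $E$ be the event that both halves pass GramTest. For every $q\ge1$,*
$$\Big\|\Big\langle\sum_jv_j,\sum_kv'_k\Big\rangle\mathbf 1_E\Big\|_q\lesssim q.$$

Thus a test within each log controls the inner product between two logs, with no dependence on $N$, $d$ or the distribution.

**Lemma 5.2.** *Run Algorithm 2 on the fixed logs together with $p$ clones of $\pi$, each with an independent log. Let $S_t^a$ be the contribution of clone $a$. Then $\|\langle S_t^a,S_t^b\rangle\|_q\lesssim q$ for all $t$, all $a\ne b$ and all $q\ge1$.*

**Theorem 5.3.** *If $p\ge2$ is even and $\sigma\ge cp\sqrt T$, then $\|L-1\|_{L^p(Q)}\le cp\sqrt T/\sigma$.*

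*Proof Sketch:* We embed the noise in a Brownian motion, which makes $L$ the endpoint of a martingale. The $p$-th moment of its integrand is an expectation over the run with $p$ clones. This expectation involves only inner products between *different* clones, which Lemma 5.2 controls. Appendix A.3 gives the full proof.

**Theorem 5.4.** *If $\sigma\ge c_0\sqrt T\log(1/\delta)/\varepsilon$, then Algorithm 2 is $(\varepsilon,\delta)$-DP at the policy level, for every learner and every $N$.*

*Proof.* Let $p$ be the smallest even integer with $p\ge\log(1/\delta)$. Theorem 5.3 gives $\|L-1\|_p\le\varepsilon/(2e)$. Hence
$$\mathbb E_Q\big(|L-1|-\tfrac\varepsilon2\big)_+\le(\varepsilon/2)^{1-p}\,\mathbb E_Q|L-1|^p\le\delta/2.$$
It follows that $|P(E)-Q(E)|\le\frac\varepsilon2Q(E)+\frac\delta2$ for every event $E$. Since $1+\frac\varepsilon2\le(1-\frac\varepsilon2)^{-1}\le\min\{e^\varepsilon,2\}$, both privacy inequalities hold. Averaging over the other logs and the coins preserves them. ∎

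**Note on Novelty:** The theorem does not follow by composing single rounds. After the first answer, the queries depend on the log, so the tested vectors are no longer independent. Two clones do remain *exchangeable* until one of them retires, and from then on their inner product is zero. This is the reason for making retirement permanent.

## 6 UTILITY ANALYSIS

As long as nobody retires, Algorithm 2 is the ordinary Gaussian mechanism. We show that experts with well-spread gradients stay active, although the queries are fitted to their logs.

**Definition 6.1.** A query $g$ is *$(q,G,\lambda,\rho)$-regular* for $\pi$ if, for $\tau\sim P_\pi$ and all unit vectors $v$,
$$\|g(\tau)\|_{2q}\le G,\qquad\|\langle g(\tau),v\rangle\|_{2q}\le\lambda,\qquad|\mathbb Eg(\tau)|\le\rho.$$

**Theorem 6.2.** *Let $\beta\in(0,1)$ and let $q\ge c_1\log(2NT/\beta)$ be even. Suppose that $\sigma\ge c_1\sqrt{qT}$ and*
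$$G^2+N\lambda G+N^2\rho^2\le1/(c_1q).\tag{1}$$
*For each expert, the probability of retiring in a round $t$ such that $g_1,\dots,g_t$ are all $(q,G,\lambda,\rho)$-regular for it is at most $\beta$.*

If the centred, unscaled gradients have parameters $G,\lambda,\rho$, then a scale $C_t$ of order $\sqrt q\,(G+\sqrt{N\lambda G}+N\rho)$ ensures (1). Up to logarithms, this is the trajectory-level scale whenever $N\le G/\lambda$ and $\rho\le G/N$.

### 6.1 Results

The condition on $\rho$ looks restrictive, since different experts have different mean gradients. However, a Bellman equation holds under every behaviour policy, so all of these means vanish at the same solution. We can therefore shrink $C_t$ as training converges.

**Assumption 6.3.** An update direction $h(w;\tau)\in\mathbb R^d$ and a target $w^*$ with $|w^*|\le R$ satisfy the following, for known $K,R\ge1$ and $\rho,\alpha_0\ge0$.

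1. For every expert and every $w$, $\ |\mathbb Eh(w;\tau)|\le K|w-w^*|+\rho$.
2. For every expert, every $w$, every unit $v$ and every $q\ge2$, $\ \|\langle h(w;\tau),v\rangle\|_q\le Kq(1+|w-w^*|)$.
3. With probability at least $1-\beta$, the average $\hat h$ over all $n$ trajectories satisfies $|w-\hat h(w)-w^*|\le(1-1/K)|w-w^*|+\alpha_0$ for all $w$.

**Theorem 6.4.** *There is a factor $F=\mathrm{poly}\big(K,\log\frac{dnR}{\varepsilon\delta\beta}\big)$ and an instance of Algorithm 2 that is $(\varepsilon,\delta)$-DP at the policy level, with the following property. If Assumption 6.3 holds, $m\ge F\sqrt d/\varepsilon$ and $n\ge Fd/\varepsilon$, then with probability at least $1-3\beta$ its output satisfies*
$$|\hat w-w^*|\le F\left(\alpha_0+\frac d{n\varepsilon}+\frac{d^{3/4}\sqrt N}{n\varepsilon}+\frac{\rho\sqrt d}{m\varepsilon}\right).$$

In both examples below, $K=O(1)$, $\rho=0$ and $\alpha_0=O\big(\sqrt{(d+\log(1/\beta))/n}\big)$.

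**Bellman Regression:** Each trajectory supplies the features $\psi$ of a state-action pair, and a target $Y$ equal to the reward plus a fixed value function at the next state. Assume that $\zeta=Y-\langle\psi,w^*\rangle$ has mean zero given the pair, as in a linear MDP. Assume also that $\psi$ and $\zeta$ are $O(1)$-sub-Gaussian under each expert, and that the *pooled* second moment of $\psi$ is at least a constant multiple of $I_d$. The policies may otherwise differ arbitrarily.

Take $h=\eta\psi(\langle\psi,w\rangle-Y)$ for a small constant $\eta$. Condition 1 holds because $\mathbb E\psi\zeta=0$ under every expert. Condition 2 follows from Cauchy–Schwarz. For condition 3, write
$$w-\hat h(w)-w^*=\Big(I-\tfrac\eta n\sum\psi\psi^\top\Big)(w-w^*)+\tfrac\eta n\sum\psi\zeta.$$
Bernstein's inequality on a net of the sphere puts both averages within $O\big(\sqrt{(d+\log(1/\beta))/n}\big)$ of their expectations, which gives the condition.

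**Gaussian Mean Estimation:** Each trajectory contains a state $x\sim\mathcal N(\theta,I_d)$, where $\theta\in[-1,1]^d$. Take $h=w-x$ and $w^*=\theta$. Projecting onto the cube and setting $\beta=1/n$ turns the bound into one on root mean squared error.

**Theorem 6.5.** *Let $\delta\le\varepsilon/(dn)$. Suppose an algorithm, which may query the experts, is $(\varepsilon,\delta)$-DP at the policy level. If it achieves $\mathbb E|\hat\theta-\theta|^2\le\alpha^2$ on every Gaussian mean estimation instance with $m$ experts, then*
$$\alpha\gtrsim\min\left\{\sqrt d,\ \ \sqrt{\frac dn}+\frac{d+d^{3/4}\sqrt N}{n\varepsilon\log^2(2dn/\varepsilon)}\right\}.$$

Theorems 6.4 and 6.5 give the last row of Table 1. Its third term equals $\sqrt{d/n}\cdot(\sqrt d/(m\varepsilon^2))^{1/2}$. It is therefore dominated by the sampling error, for every $N$, once $m\ge\sqrt d/\varepsilon^2$. Taking $N=\lceil d/\varepsilon^2\rceil$ in Theorem 6.5 shows that this many experts are necessary, up to logarithms.

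## 7 CONCLUSION

Hiding an expert's policy can be polynomially cheaper than hiding its log, and with enough experts it can cost no more than hiding one trajectory. Several questions remain. Theorem 6.4 does not cover fewer than $\sqrt d/\varepsilon$ experts, and we have not analysed amplification by minibatch sampling. The gain also depends on gradients being spread over many directions. Our constants are not optimised and we report no experiments, so the size of the gain for deep offline RL is untested.

## A Theorem Proofs

We use three standard inequalities.

**(HW)** Let $M$ be symmetric with zero diagonal, and let $s$ be a uniform sign vector. The Hanson–Wright inequality (Rudelson & Vershynin, 2013) states that
$$\Pr(|s^\top Ms|\ge x)\le2\exp\Big(-\tfrac1c\min\big\{x^2/\|M\|_F^2,\ x/\|M\|_{op}\big\}\Big).$$
Consequently $\|s^\top Ms\|_q\lesssim\sqrt q\|M\|_F+q\|M\|_{op}$ for $q\ge1$.

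**(MZ)** For independent centred vectors $h_1,\dots,h_N$ and $q\ge2$, we have $\|\sum_jh_j\|_q\lesssim\sqrt{qN}\max_j\|h_j\|_q$. This follows from symmetrisation and the Khintchine–Kahane inequality.

**(Itô)** Let $M_u=\int_0^u\langle H_r,dW_r\rangle$, where $W$ is a Brownian motion and each moment of $H_r$ is bounded on $[0,T]$. If $p$ is even and $\|H_r\|_p\le\bar H$ for all $r$, then $\|M_T\|_p\le\bar H\sqrt{pT}$. Indeed, Itô's formula and Hölder's inequality show that $f(u)=\mathbb EM_u^p$ satisfies $f'\le\binom p2\bar H^2f^{1-2/p}$. Integrating gives the bound.

### A.1 Proof of Lemma 5.1

The case $N=1$ is immediate, so let $N\ge2$. Let $S,S'$ be the two sums, and put $Z=\sum_{j\ne k}\langle v_j,v'_k\rangle$. Permuting the second half preserves both the joint law and the event $E$. The average of $Z$ over these permutations is $(1-1/N)\langle S,S'\rangle$. Hence
$$\|\langle S,S'\rangle\mathbf 1_E\|_q\le2\|Z\mathbf 1_E\|_q.$$

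Swapping each pair $v_j,v_j'$ independently with probability $1/2$ also preserves the law. It therefore suffices to bound $\|Z\mathbf 1_E\|_q$ when
$$v_j=a_j+s_jb_j,\qquad v_j'=a_j-s_jb_j,$$
for fixed vectors $a_j,b_j$ and uniform signs $s_j$. Let $A$ and $B$ be the Gram matrices of $(a_j)$ and $(b_j)$ with their diagonals set to zero. Put $\Phi=\|B\|_F$.

We may assume that $E$ holds for some sign vector. For that vector, the Gram matrix of each half has operator norm at most $\max_j|v_j|^2+V\le2$. By the triangle inequality, the matrices with columns $(a_j)$ and $(b_j)$ have operator norm at most $\sqrt2$. Each of $A,B$ is then a difference of two positive semidefinite matrices of norm at most $2$. Thus $\|A\|_{op},\|B\|_{op}\le2$.

For $j\ne k$,
$$\tfrac12\big(\langle v_j,v_k\rangle+\langle v'_j,v'_k\rangle\big)=A_{jk}+s_js_kB_{jk}.\tag{2}$$
Also $Z=\sum_{j\ne k}(A_{jk}-s_js_kB_{jk})$, because the mixed terms cancel in the sum. Writing $U',V'$ for the statistics of the second half, we get $Z=\frac12(U+U')-2s^\top Bs$. So on $E$,
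$$|Z|\le1+2|s^\top Bs|.\tag{3}$$

Next we show that $E$ is unlikely when $\Phi$ is large. On $E$, the matrix with entries (2) has Frobenius norm at most $(V+V')/2\le1$. With $\circ$ denoting the entrywise product, this says
$$\|A\|_F^2+\Phi^2+2s^\top(A\circ B)s\le1.$$
If $\Phi\ge2$, it forces $s^\top(A\circ B)s\le-\Phi^2/4$. We have $\|A\circ B\|_F\le2\Phi$ and $\|A\circ B\|_{op}\le\|A\|_{op}\|B\|_{op}\le4$. Hence (HW) gives $\Pr(E)\lesssim e^{-\Phi^2/c}$. The same bound is trivial for $\Phi<2$.

Finally, Cauchy–Schwarz and (HW) give
$$\|s^\top Bs\,\mathbf 1_E\|_q\le\|s^\top Bs\|_{2q}\Pr(E)^{1/(2q)}\lesssim(\sqrt q\,\Phi+q)\,e^{-\Phi^2/(2cq)}\lesssim q.$$
Together with (3), this proves the lemma. ∎

### A.2 Proof of Lemma 5.2

Consider a second run with the same logs and noise, in which clones $a$ and $b$ are exempt from the test. Their $2N$ trajectories affect this run only through sums over all $2N$ of them. Its round-$t$ query $\bar g_t$ is therefore a symmetric function of these i.i.d. trajectories. Consequently the $2N$ vectors $\bar g_t(\tau)$ are exchangeable. Let $\bar S,\bar S'$ be the sums of the two halves, and let $E$ be the event that both halves pass.

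If either clone has retired by the end of round $t$ in the true run, then $\langle S_t^a,S_t^b\rangle=0$. Otherwise, by induction on the rounds, the two runs agree through round $t$, and $E$ holds. In both cases
$$|\langle S_t^a,S_t^b\rangle|\le|\langle\bar S,\bar S'\rangle|\mathbf 1_E.$$
Now apply Lemma 5.1. ∎

### A.3 Proof of Theorem 5.3

Let $z_t$ be $y_t$ minus the contributions of the fixed logs. Those contributions are functions of $y_{<t}$, so $y_{\le t}$ and $z_{\le t}$ determine each other. Under $Q$ we may write $z_t=\sigma(W_t-W_{t-1})$ for a standard Brownian motion $W$ in $\mathbb R^d$.

For a log $x$, let $S_t(x)$ be the contribution it would make given $z_{<t}$. The test ensures $|S_t(x)|^2\le N+1$. For $u\in(0,T]$ define
$$b_u(x)=\frac{S_{\lceil u\rceil}(x)}\sigma,\qquad L_u(x)=\exp\Big(\int_0^u\langle b_r(x),dW_r\rangle-\frac12\int_0^u|b_r(x)|^2dr\Big).$$
At an integer time $t$, $L_t(x)$ is the density with respect to $Q$ of $z_{\le t}$ when the log $x$ is present. Thus $L=\mathbb E_XL_T(X)$ with $X\sim P_\pi^N$. The drifts are bounded, so stochastic Fubini gives
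$$L-1=\int_0^T\langle H_u,dW_u\rangle,\qquad H_u=\mathbb E_X[L_u(X)b_u(X)].$$

Take independent logs $X^1,\dots,X^p$ and put $\gamma_u^{ab}=\langle b_u(X^a),b_u(X^b)\rangle$. Let $\widetilde L_u$ be defined like $L_u$, with the drift $\sum_ab_u(X^a)$. Then
$$\prod_aL_u(X^a)=\widetilde L_u\exp\Big(\sum_{a<b}\int_0^u\gamma_r^{ab}\,dr\Big).$$
The martingale $\widetilde L$ is the density process of the run with $p$ clones. Write $\widetilde{\mathbb E}$ for expectation in that run. Expanding $|H_u|^p=\langle H_u,H_u\rangle^{p/2}$ over the independent logs gives
$$\mathbb E_Q|H_u|^p=\widetilde{\mathbb E}\Big[\exp\Big(\sum_{a<b}\int_0^u\gamma_r^{ab}\,dr\Big)\prod_{l=1}^{p/2}\gamma_u^{2l-1,2l}\Big].\tag{4}$$

Lemma 5.2 gives $\|\gamma_r^{ab}\|_q\lesssim q/\sigma^2$ under $\widetilde{\mathbb E}$, for all $q\ge1$. Summing the exponential series, $\widetilde{\mathbb E}\exp(p^2T|\gamma_r^{ab}|)\le2$ when $\sigma\ge cp\sqrt T$. By Jensen's inequality over pairs and times, the exponential in (4) has second moment at most $2$. By Hölder's inequality, the product in (4) has $L^2$ norm at most $\prod_l\|\gamma_u^{2l-1,2l}\|_p$.

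Cauchy–Schwarz now gives $\|H_u\|_p\lesssim\sqrt p/\sigma$, and (Itô) completes the proof. ∎

### A.4 Proof of Theorem 6.2

We may assume $\lambda\le G$, since $G$ also bounds every direction. We first treat a fixed query.

**Lemma A.1.** *Let $q\ge2$ and $\lambda\le G$. Let $v_1,\dots,v_N$ be i.i.d. with $\|v_j\|_q\le G$, $|\mathbb Ev_j|\le\rho$ and $\|\langle v_j,v\rangle\|_q\le\lambda$ for all unit $v$. Then $\|U\|_q+\|V\|_q\lesssim q(N^2\rho^2+N\lambda G)$.*

*Proof.* Conditioning on $v_k$ gives $\|\langle v_j,v_k\rangle\|_q\le\lambda G$ for $j\ne k$. Hence $\|V\|_q\le N\lambda G$.

Write $v_j=\mu+h_j$ with $\mathbb Eh_j=0$. Then
$$U=N(N-1)|\mu|^2+2(N-1)\Big\langle\mu,\sum_jh_j\Big\rangle+\sum_{j\ne k}\langle h_j,h_k\rangle.$$
By (MZ), the second term has norm $\lesssim\sqrt q\,N^{3/2}\rho\lambda\le\sqrt q\,(N^2\rho^2+N\lambda^2)$.

The third term is four times the average of $\langle\sum_{j\in J}h_j,\sum_{k\notin J}h_k\rangle$ over all $J\subseteq[N]$. For each $J$ the two sums are independent. Conditioning on one and applying (MZ) twice bounds the norm by a constant times $\sqrt{qN}\lambda\cdot\sqrt{qN}G$. ∎

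For adaptive queries, we show that the log is nearly i.i.d. given the transcript. We use the notation of A.3. By (1), $6G\le1$. Call a log *good in round $t$* if its vectors $g_t(\tau)$ pass the test and all have norm at most $6G$. Let $\mathcal G_t$ be the set of logs that are good in rounds $1,\dots,t$. This set is determined by $z_{<t}$.

**Factorising the likelihood.** Let $\tilde g_r$ be $g_r$ clipped to norm $6G$, and define
$$\ell_t(\tau)=\prod_{r<t}\exp\Big(\frac{\langle\tilde g_r(\tau),z_r\rangle}{\sigma^2}-\frac{|\tilde g_r(\tau)|^2}{2\sigma^2}\Big).$$
For $x=(\tau_1,\dots,\tau_N)\in\mathcal G_{t-1}$ and $r<t$, we have $|S_r(x)|^2=\sum_j|\tilde g_r(\tau_j)|^2+U_r$ with $|U_r|\le1$. Since $\sigma^2\ge T$,
$$\tfrac12\prod_j\ell_t(\tau_j)\le L_{t-1}(x)\le2\prod_j\ell_t(\tau_j).\tag{5}$$

**Each factor is close to one.** For fixed $\tau$, $\ell_t(\tau)$ is the value at time $t-1$ of an exponential martingale with drift at most $6G/\sigma$. The $L^q(Q)$ norm of this martingale is at most $\exp(18qG^2T/\sigma^2)\le2$. By (Itô),
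$$\|\ell_t(\tau)-1\|_{L^q(Q)}\le12G\sqrt{qT}/\sigma\le G/e.$$
Let $\chi_t=\|\ell_t-1\|_{L^2(P_\pi)}$, a function of $z_{<t}$. Jensen's and Markov's inequalities give $Q(\chi_t>G)\le e^{-q}$. Theorem 5.3 gives $\|L\|_{L^2(Q)}\le2$. By Cauchy–Schwarz, $P(\chi_t>G)\le2e^{-q/2}$.

**The posterior passes the test.** Fix $z_{<t}$ such that $\chi_t\le G$ and $g_1,\dots,g_t$ are regular. Let $\widehat P$ have density $f=\ell_t/\mathbb E_{P_\pi}\ell_t$ with respect to $P_\pi$. Then $\|f-1\|_2\le2G$ and $\|f\|_2\le2$.

By Cauchy–Schwarz, each $g_r$ with $r\le t$ satisfies the hypotheses of Lemma A.1 under $\widehat P$, with parameters $2G$, $2\lambda$ and $\rho+2G\lambda$. By (1), $\|U\|_q+\|V\|_q\le1/e$ under $\widehat P^N$. Markov's inequality gives
$$\widehat P^N(\mathcal G_t^c)\le\eta:=T(N+2)e^{-q}\le\tfrac12.$$
By Bayes' rule and (5),
$$\Pr(X\in\mathcal G_{t-1}\setminus\mathcal G_t\mid z_{<t})\le\frac{\mathbb E_X[L_{t-1}(X)\mathbf 1_{\mathcal G_{t-1}\setminus\mathcal G_t}]}{\mathbb E_X[L_{t-1}(X)\mathbf 1_{\mathcal G_{t-1}}]}\le\frac{2\eta}{(1-\eta)/2}\le8\eta.$$

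On the event in the theorem, there is a first round in which the log is not good, and all queries up to that round are regular. Summing over rounds bounds its probability by $T(8\eta+2e^{-q/2})\le\beta$. ∎

### A.5 Proof of Theorem 6.4

Let $T=\lceil2K\log(2Rn)\rceil$, and let $q$ be the smallest even integer with $q\ge c_1\log(2nT/\beta)$. Set
$$\sigma=c_0\frac{\sqrt T\log(1/\delta)}\varepsilon+c_1\sqrt{qT},\quad\Gamma=\sqrt d+\sqrt Nd^{1/4},\quad\Lambda=\sqrt{5c_1}\,Kq^{3/2},\quad\nu=\frac{3\sigma\sqrt{qd}}n.$$
Starting from $r_1=R$, define the deterministic sequences
$$C_t=\Lambda\big[(1+r_t)\Gamma+N(r_t+\rho)\big],\qquad r_{t+1}=(1-1/K)r_t+\alpha_0+\nu C_t.$$
The learner starts at $w_1=0$, asks $g_t=h(w_t;\cdot)/C_t$, and sets $w_{t+1}=w_t-C_ty_t/n$. It outputs $w_{T+1}$. All parameters, including $n$, are numbers fixed in advance, so Theorem 5.4 gives privacy on every input.

Suppose $|w_t-w^*|\le r_t$. By conditions 1 and 2, $g_t$ is $(q,G,\lambda,\rho')$-regular for every expert, with
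$$\lambda=\frac{2Kq}{\Lambda\Gamma},\qquad G=\sqrt d\,\lambda,\qquad\rho'=\frac K{\Lambda N}.$$
The value of $G$ comes from Minkowski's inequality over the coordinates. These parameters satisfy (1), because
$$G^2+N\lambda G+N^2\rho'^2=\lambda^2(d+N\sqrt d)+K^2/\Lambda^2\le5K^2q^2/\Lambda^2=1/(c_1q).$$

Apply Theorem 6.2 to each expert with failure probability $\beta/m$. With probability at least $1-3\beta$, none of these failures occurs, condition 3 holds, and $|\xi_t|\le3\sqrt{qd}$ for all $t$. On this event, induction on $t$ shows that nobody retires and that $|w_t-w^*|\le r_t$.

It remains to bound $r_{T+1}$. The coefficient of $r_t$ in $\nu C_t$ is $\nu\Lambda(\Gamma+N)$. Up to a polynomial in $K$ and the logarithms, it equals
$$\frac d{n\varepsilon}+\frac{d^{3/4}\sqrt N}{n\varepsilon}+\frac{\sqrt d}{m\varepsilon}.$$
The middle term is the geometric mean of the other two. For a suitable $F$, the hypotheses on $m$ and $n$ therefore make this coefficient at most $1/(2K)$. Unrolling the recursion gives
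$$r_{T+1}\le1/n+2K\big(\alpha_0+\nu\Lambda(\Gamma+N\rho)\big),$$
which is the stated bound. ∎

### A.6 Proof of Theorem 6.5

The usual score attack correlates the output with an expert's samples, which our observer does not have. We instead correlate it with a small perturbation of the expert's distribution, and then extrapolate.

**Lemma A.2.** *Let $f$ be analytic on a neighbourhood of the disc $|z|\le2$. Suppose $|f|\le B$ on the disc and $|f|\le b$ on $[0,1]$. Then $|f'(0)|\lesssim b\log^2(2+B/b)$.*

*Proof.* Let $k=\lceil\log_2(2+B/b)\rceil$. By Cauchy's estimates, the Taylor polynomial of degree $k$ is within $B2^{-k}\le b$ of $f$ on $[0,1]$. It is therefore bounded by $2b$ there. Markov's inequality for polynomials bounds its derivative at $0$ by $4k^2b$. ∎

Take an MDP with one initial state and $m$ actions, where action $i$ leads to a state drawn from a law $P_i$ on $\mathbb R^d$. Expert $i$ always plays action $i$. Only the laws $P_i$ will vary, so queries to the experts reveal nothing about them.

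Project the output onto $[-1,1]^d$ and put $\Delta=\hat\theta-\theta$, so that $|\Delta|\le2\sqrt d$. We may assume $\alpha\le\sqrt d/(2\pi)$.

**Step 1: the output correlates with some expert.** Draw $\theta$ from the density $\varpi(\theta)=\prod_k\cos^2(\pi\theta_k/2)$ on $[-1,1]^d$, for which $\mathbb E|\nabla\log\varpi|^2=\pi^2d$. Let every $P_i$ equal $\mathcal N(\theta,I)$, and denote the samples by $x_{ij}$. Integration by parts in $\theta$ gives
$$\mathbb E\Big\langle\Delta,\ \sum_{i,j}(x_{ij}-\theta)+\nabla\log\varpi(\theta)\Big\rangle=d.$$
Hence $\mathbb E\langle\Delta,\sum_{i,j}(x_{ij}-\theta)\rangle\ge d-\pi\alpha\sqrt d\ge d/2$. Cauchy–Schwarz yields $\alpha\ge\frac12\sqrt{d/n}$. Moreover, some expert $i$, with sample mean $\bar x_i$, satisfies
$$\kappa:=\mathbb E\langle\Delta,\bar x_i-\theta\rangle\ge d/(2n).\tag{6}$$

**Step 2: privacy limits correlation with a perturbation.** Draw $u\sim\mathcal N(0,tI)$ independently of $\theta$, and replace $P_i$ by any law depending on $(\theta,u)$. We claim that
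$$|\mathbb E\langle\Delta,u\rangle|\lesssim\varepsilon\alpha\sqrt t.\tag{7}$$

Let $\Delta'$ be the error when expert $i$ is removed. Its law does not depend on $P_i$, and it is independent of $u$. Privacy in the unperturbed MDP gives $\mathbb E|\Delta'|^2\le e\alpha^2+4d\delta\lesssim\alpha^2$.

Given $(\theta,u)$, the laws of $\langle\Delta,u\rangle$ and $\langle\Delta',u\rangle$ are $(\varepsilon,\delta)$-close, and both variables are bounded by $2\sqrt d|u|$. We integrate the tails of their positive and negative parts, and then average over $(\theta,u)$. Since $\mathbb E\langle\Delta',u\rangle=0$, this gives
$$|\mathbb E\langle\Delta,u\rangle|\le(e^\varepsilon-1)\,\mathbb E|\langle\Delta',u\rangle|+4\delta d\sqrt t.$$
Now (7) follows from $\mathbb E\langle\Delta',u\rangle^2=t\,\mathbb E|\Delta'|^2$ and $\delta d\le\varepsilon/n\le2\varepsilon\alpha$.

**Step 3: a rare repeated state.** For $z\in[0,1]$, take $t=1$. Let $P_i$ output $\theta+u$ with probability $z/N$, and a draw from $\mathcal N(\theta,I)$ otherwise. Then
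$$f(z):=\mathbb E\langle\Delta,u\rangle=\sum_{J\subseteq[N]}(z/N)^{|J|}(1-z/N)^{N-|J|}f_J,$$
where $f_J$ is the expectation when exactly the samples in $J$ are set to $\theta+u$. Since $|f_J|\le2d$, this polynomial is bounded by $2e^4d$ on $|z|\le2$.

We have $f_\emptyset=0$. A single copy of $\theta+u$ is an ordinary sample from $\mathcal N(\theta,I)$, so $f_{\{j\}}$ equals $\mathbb E\langle\Delta,x_{ij}-\theta\rangle$ in the unperturbed model. Thus $f'(0)=\kappa$. By (7), Lemma A.2 and $\alpha\ge\frac12\sqrt{d/n}$,
$$\kappa\lesssim\varepsilon\alpha\log^2(2dn/\varepsilon).\tag{8}$$

**Step 4: a small shift.** For $z\in[0,1]$, put $\omega=z/(4\sqrt d)$ and $t=\omega/N$, and let $P_i=\mathcal N(\theta+u,I)$. Then $Y=\bar x_i-\theta$ has the density $\varphi_{(1+\omega)/N}$ of $\mathcal N(0,\frac{1+\omega}NI)$, and $\mathbb E[u\mid Y]=\frac\omega{1+\omega}Y$.

The parameter $\theta$, the other logs and the residuals $x_{ij}-\bar x_i$ are jointly independent of $(u,Y)$, and their law does not depend on $z$. So $\Psi(y)=\mathbb E[\Delta\mid Y=y]$ does not depend on $z$, and
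$$f(z):=\mathbb E\langle\Delta,u\rangle=\frac\omega{1+\omega}\int\langle\Psi(y),y\rangle\,\varphi_{(1+\omega)/N}(y)\,dy.$$
In particular $f'(0)=\kappa/(4\sqrt d)$.

This formula is analytic for $\operatorname{Re}(1+\omega)>0$. For complex $|z|\le2$ we have $|\omega|\le1/(2\sqrt d)$. Setting $a=|1+\omega|^2/\operatorname{Re}(1+\omega)\le9/2$, we get
$$|\varphi_{(1+\omega)/N}|=\Big(\frac{|1+\omega|}{\operatorname{Re}(1+\omega)}\Big)^{d/2}\varphi_{a/N}\le(1+1/d)^{d/4}\varphi_{a/N}\le2\varphi_{a/N}.$$
Since $|\Psi|\le2\sqrt d$, it follows that $|f|\lesssim\sqrt{d/N}$ on the disc. On $[0,1]$, (7) gives $|f|\lesssim\varepsilon\alpha/(\sqrt Nd^{1/4})$. Lemma A.2 then yields
$$\kappa\lesssim\frac{\varepsilon\alpha\,d^{1/4}}{\sqrt N}\log^2(2dn/\varepsilon).\tag{9}$$

Combining (6), (8) and (9) with $\alpha\ge\frac12\sqrt{d/n}$ proves the theorem. ∎
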